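# Measurable strategies and the limits of the Hamilton-Jacobi approach to state-constrained differential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a differential game with state constraints and convex velocity sets, the epigraph of the value function is known to be a sublevel set of the solution of a Hamilton-Jacobi equation, without any controllability assumption. This description allows arbitrary non-anticipative strategies. We show that it fails for measurable strategies required to respect the constraints exactly, and that no other auxiliary problem with a Borel value function can replace it. First, in an explicit game in $\mathbb R^4$, admissible strategies exist from an open set of initial states, yet a random disturbance defeats every measurable strategy almost surely. The level-set description is, moreover, not provable in ZF with dependent choice, if ZF is consistent. Second, we construct a game with linear dynamics, a scalar disturbance and a compact semialgebraic constraint set whose value over measurable strategies is not a Borel function. Its victory domain for Borel strategies is $\boldsymbol\Sigma^1_2$-complete, the largest possible complexity. We also give an infinite horizon game in which no finite safety margin removes the discrepancy. Finally, we answer a question of Bollobás, Leader and Walters on the need for Zorn's lemma in the lion and man game.

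**Mathematics Subject Classification.** 49N70, 49L25, 91A23, 03E15, 03E25.

**Keywords and phrases.** State constraints, differential games, non-anticipative strategies, Hamilton-Jacobi equations, Borel complexity.

## 1. Introduction

We study whether the value that Hamilton-Jacobi theory assigns to a state-constrained game can be guaranteed by a measurable decision rule. Let $T>0$, and let two players act on the system

$$\dot\xi(s)=f(s,\xi(s),\alpha(s),\beta(s))\quad\text{a.e. }s\in(0,T),\qquad \xi(0)=\xi_0. \tag{1.1}$$

The first player answers the disturbance $\beta$ by $\alpha=a[\beta]$, where $a$ is a non-anticipative strategy [9]. Given a closed set $\mathcal K\subset\mathbb R^d$, the strategy is *admissible* if the trajectory stays in $\mathcal K$ for every $\beta$. For a class $\mathcal G$ of strategies and a cost $J=\int_0^T\ell\,\mathrm ds+\varphi(\xi(T))$, the value is

$$\vartheta_{\mathcal G}(\xi_0):=\inf\Big\{\sup_\beta J(\xi_0,a[\beta],\beta)\ \Big|\ a\in\mathcal G\text{ admissible}\Big\},\qquad\inf\emptyset=+\infty. \tag{1.2}$$

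Characterizations of constrained value functions by an equation posed on $\mathcal K$ go back to Soner [19] and usually need controllability at the boundary. Altarovici, Bokanowski and Zidani [1] avoid this requirement. They take a Lipschitz function $g$ with $\mathcal K=\{g\le0\}$ and consider

$$w_{\mathcal G}(\xi_0,z):=\inf_{a\in\mathcal G}\sup_\beta\Big[\big(J(\xi_0,a[\beta],\beta)-z\big)\vee\max_{0\le s\le T}g(\xi(s))\Big]. \tag{1.3}$$

Let $\Gamma$ be the class of all non-anticipative strategies. As a function also of the initial time, $w_\Gamma$ is the unique continuous viscosity solution of a Hamilton-Jacobi equation with an obstacle term. When the first player's velocity sets are convex, [1, Lemma 5.1 and Theorem 5.2] give

$$\vartheta_\Gamma(\xi_0)\le z\iff w_\Gamma(\xi_0,z)\le0. \tag{1.4}$$

Related descriptions of victory domains are given by discriminating kernels [5] and by reach-avoid value functions [17].

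Formula (1.4) depends on the infimum in (1.3) being attained. Attainment of this kind is proved by Zorn's lemma or by compactness in a large product space, see [4–6], and these arguments give no measurability of $\beta\mapsto a[\beta]$. Measurability is nevertheless a minimal requirement. Any rule built from continuous operations, countably many tests and sequential limits is Borel. Measurability is also needed to define the outcome when the disturbance is random, which is why it is part of the definition of a strategy in stochastic settings such as [7].

One may therefore ask whether (1.4) holds for measurable strategies and, if it does not, whether another auxiliary problem describes their value. We prove that both answers are negative.

- For the dynamics $\dot x=\alpha$, $\dot y=\beta$ and an explicit cone in $\mathbb R^4$, formula (1.4) gives the value $0$ on an open set where the value over measurable strategies is $+\infty$. If ZF is consistent, (1.4) cannot be proved in ZF with the axiom of dependent choice, DC (Theorem 3.1).
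- There is a game with linear dynamics and a compact semialgebraic constraint set whose victory domain is not analytic, for every class lying between the Borel and the universally measurable strategies. For Borel strategies the domain is $\boldsymbol\Sigma^1_2$-complete (Theorem 4.1). This is our main result. It excludes every level-set formula based on a Borel function, however many state variables are added.
- In a smooth infinite horizon game, some strategy keeps an output in $[-1,1]$, while every measurable strategy lets it diverge for some disturbance (Theorem 5.1).
- There is a compact metric space in which the lion can catch the man in bounded time, but only by a non-measurable strategy (Theorem 6.1).

The finite horizon results concern exact satisfaction of the constraints. In our linear games, Borel strategies suffice once any positive tolerance is allowed (Proposition 2.1). The constraint sets of Sections 3 and 4 are not convex. The game of Section 4 has large dimension, and its complexity is exhibited on a Cantor set of initial states.

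The closest earlier work is that of Bollobás, Leader and Walters [4]. They pass from approximate to exact capture by Zorn's lemma and ask whether such an appeal is necessary. Theorem 6.1 shows that it is. Hirsch *et al.* [12] give a target-reaching game in which the value function does not determine the winner on its zero level set. Our situation differs from theirs, since (1.4) is true for unrestricted strategies. Computability of strategies in particular pursuit games is studied in [13]. Non-Borel values are classical in discrete dynamic programming with general Borel data [3], whereas our data are linear and semialgebraic.

Several ideas are borrowed. The obstruction of Section 3 is a pathwise form of the one in Tsirelson's equation without strong solution [22]. It is close to the loss of information caused by squaring planar Brownian motion [20]; see [8] for a related example in stochastic control. Making choices on germs is the device of [11]. Section 4 uses the compression of infinitely many steps into finite time, as in [2], the coding of a binary tree by two readings of a sequence, in the spirit of [10], and a theorem of Todorčević and Vidnyánszky [21]. To our knowledge, the consequences for deterministic differential games are new.

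Section 2 fixes the setting. Sections 3 and 4 contain the two finite horizon constructions. Sections 5 and 6 treat the infinite horizon problem and the lion and man game. The upper complexity bound is proved in Appendix A.

## 2. Problem formulation

### 2.1. Strategies and victory domains

We work in ZFC unless stated otherwise. The controls take values in non-empty compact sets $\mathcal A$ and $\mathcal B$. The sets $\mathbb A$ and $\mathbb B$ of measurable controls, with the $L^1$ distance, are Polish spaces. The assumptions of [1, Section 5] are:

**(A)** The functions $f$ and $\ell$ are continuous, and Lipschitz in $(s,\xi)$ uniformly in the controls. The function $\varphi$ is Lipschitz. The sets $(f,-\ell)(s,\xi,\mathcal A,b)$ are convex.

We call a game *linear* if

$$\dot\xi=M\xi+\alpha+\beta,$$

where $M$ is a constant matrix, $\mathcal A,\mathcal B\subset\mathbb R^d$ are compact and convex, and $\ell,\varphi$ are Lipschitz functions of $\xi$ alone. Linear games satisfy (A) and Isaacs' condition.

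A map $a:\mathbb B\to\mathbb A$ belongs to $\Gamma$ if, for every $s$, the equality $\beta=\beta'$ a.e. on $[0,s]$ implies $a[\beta]=a[\beta']$ a.e. on $[0,s]$. Let $\Gamma_{\rm B}$ be the class of Borel strategies. Let $\Gamma_{\rm U}$ be the class of universally measurable strategies, that is, those measurable for the completion of every Borel probability on $\mathbb B$. A class $\mathcal G$ is *regular* if

$$\Gamma_{\rm B}\subset\mathcal G\subset\Gamma_{\rm U}.$$

The *victory domain* $\mathcal V_{\mathcal G}$ is the set of initial states from which $\mathcal G$ contains an admissible strategy. With zero costs, $\vartheta_{\mathcal G}$ equals $0$ on $\mathcal V_{\mathcal G}$ and $+\infty$ elsewhere.

### 2.2. Some properties of Borel strategies

Approximately optimal strategies can be built by time discretization, as is classical [16]. We include the short argument for linear games.

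**Proposition 2.1.** *Consider a linear game.*

*(i) One has $w_{\Gamma_{\rm B}}=w_\Gamma$. In particular, $w_\Gamma(\xi_0,z)<0$ implies $\vartheta_{\Gamma_{\rm B}}(\xi_0)\le z$.*

*(ii) If $\mathcal K$ is convex, $\xi_0\in\mathcal V_\Gamma$, and $\mu$ is a Borel probability on $\mathbb B$, then some Borel strategy keeps the state in $\mathcal K$ for $\mu$-a.e. $\beta$.*

*Proof.* (i) Let $\varepsilon=T/N$, and fix an ordered finite $\varepsilon$-net of $\mathcal B$. Let $\beta^\varepsilon$ be a fixed element of $\mathcal B$ on $[0,\varepsilon)$. On $[k\varepsilon,(k+1)\varepsilon)$, $k\ge1$, let it be the first point of the net within $\varepsilon$ of the mean of $\beta$ over the preceding interval. The map $\beta\mapsto\beta^\varepsilon$ is Borel, non-anticipative and has finite range. Moreover,

$$\sup_s\Big|\int_0^s(\beta-\beta^\varepsilon)\Big|\le C\varepsilon.$$

For any $a\in\Gamma$, the strategy $a^\varepsilon[\beta]:=a[\beta^\varepsilon]$ is therefore Borel. By Gronwall's lemma, the trajectories driven by $(a[\beta^\varepsilon],\beta)$ and $(a[\beta^\varepsilon],\beta^\varepsilon)$ differ by $O(\varepsilon)$, uniformly in $\beta$. This proves (i).

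(ii) Take $a$ admissible. By linearity and convexity, any convex combination of the strategies $a^{T/j}$, $j\ge N$, keeps the state within $O(1/N)$ of $\mathcal K$. Regard these strategies as bounded Borel functions of $(\beta,s)$. Weak compactness in $L^2(\mu\otimes\mathrm ds)$ and Mazur's lemma give such combinations, with $N\to\infty$, that converge almost everywhere. Take their limit where it exists, and a fixed element of $\mathcal A$ elsewhere. This defines a Borel non-anticipative strategy whose trajectory lies in $\mathcal K$ for $\mu$-a.e. $\beta$. □

Thus, in a linear game, all regular classes lead to the same auxiliary function as $\Gamma$.

### 2.3. Tools from descriptive set theory

A subset of a Polish space is *analytic* if it is a projection of a Borel set. It is $\boldsymbol\Sigma^1_2$ if it is a projection of the complement of an analytic set. A $\boldsymbol\Sigma^1_2$ set is *complete* if every $\boldsymbol\Sigma^1_2$ subset of a Polish space is its preimage under a Borel map. We use the following results.

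**(F1)** The well-founded trees on $\mathbb N$, those with no infinite branch, form a non-analytic subset of the space of trees [15, Theorem 27.1].

**(F2)** Let $[\mathbb N]^{\mathbb N}\subset\{0,1\}^{\mathbb N}$ be the space of infinite subsets of $\mathbb N$, and let $S\zeta:=\zeta\setminus\{\min\zeta\}$. A *colouring* of $C\subset[\mathbb N]^{\mathbb N}$ is a map $\chi$ on $C$ with $\chi(\zeta)\ne\chi(S\zeta)$ whenever $\zeta,S\zeta\in C$. The closed subsets of $[\mathbb N]^{\mathbb N}$ that have a Borel colouring with finitely many colours, equivalently with at most three, form a $\boldsymbol\Sigma^1_2$-complete set [21, Theorem 1.3]. The Borel structure on closed sets is generated by the conditions $C\cap U\neq\emptyset$, $U$ open.

**(F3)** If ZF is consistent, then so is ZF+DC+BP, where BP says that every subset of $\{0,1\}^{\mathbb N}$ has the Baire property [18].

**(F4)** Under the axiom of constructibility, some $\boldsymbol\Sigma^1_2$ set is not Lebesgue measurable. Under Martin's axiom and the negation of the continuum hypothesis, every $\boldsymbol\Sigma^1_2$ set is universally measurable [14, Chapters 25 and 26].

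## 3. Failure of the level-set formula

### 3.1. A tracking game

Let $T=2$ and $\ell=\varphi=0$. On $\mathbb C^2$, consider

$$\dot x=\alpha,\quad|\alpha|\le2,\qquad\dot y=\beta,\quad|\beta|\le1,\qquad\mathcal K_0:=\Big\{(x,y):\ \big|x^2-y|y|\big|\le\tfrac12|y|^2\Big\}. \tag{3.1}$$

The set $\mathcal O:=\mathcal K_0\cap\{|y|\le1\}$ has non-empty interior.

**Theorem 3.1.** *The game (3.1) has the following properties.*

*(i) For every $\xi_0\in\mathcal K_0$, one has $\vartheta_\Gamma(\xi_0)=0$ and $w_{\Gamma_{\rm B}}(\xi_0,0)=0$.*

*(ii) For every $\xi_0\in\mathcal O$, there is a Borel probability $\mu$ on $\mathbb B$ such that each $a\in\Gamma_{\rm U}$ violates the constraint for $\mu$-a.e. $\beta$. Hence $\vartheta_{\mathcal G}=+\infty$ on $\mathcal O$ for every regular class $\mathcal G$.*

*(iii) In ZF+DC+BP, one has $w_\Gamma(0,0)=0$ and $\vartheta_\Gamma(0)=+\infty$. Hence, if ZF is consistent, (1.4) is not provable in ZF+DC.*

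A *lift* of a path $y$ in $\mathbb C$ is a continuous path $X$ with $X^2=y|y|$. A map between spaces of paths is *causal* if, for every $s$, the output on $[0,s]$ depends only on the input on $[0,s]$.

**Lemma 3.2.** *Consider $1$-Lipschitz paths $y$ with a given initial point $y_0$.*

*(i) Every lift of $y$ is $1$-Lipschitz.*

*(ii) There is a causal map assigning to each $y$ a lift of $y$.*

*(iii) Let $y_0=0$ and $\varepsilon>0$. Let $y^\varepsilon$ be the polygonal path with $y^\varepsilon(0)=0$ and $y^\varepsilon((k+1)\varepsilon)=y(k\varepsilon)$ for $k\ge0$. It is $1$-Lipschitz, and $|y^\varepsilon-y|\le2\varepsilon$. In ZF+DC, there is a causal map assigning to each $y$ a lift $X^\varepsilon$ of $y^\varepsilon$.*

*Proof.* (i) On a component of $\{y\ne0\}$, write $y=\rho\,\mathrm e^{i\phi}$. There are exactly two lifts there, $X=\pm\rho\,\mathrm e^{i\phi/2}$, and

$$|\dot X|^2=\dot\rho^2+\tfrac14\rho^2\dot\phi^2\le|\dot y|^2.$$

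Since $X$ is continuous and vanishes outside these components, it is $1$-Lipschitz.

(ii) Consider a time $s$ and the right germ at $s$ of a path that vanishes at $s$ and is non-zero immediately afterwards. This germ has two lifts. By the axiom of choice, select one for each such time and germ. Also fix a square root of $y_0|y_0|$.

On a component of $\{y\ne0\}$ containing time $0$, use the lift starting at that root. On any other component, use the lift whose germ at the left endpoint was selected. Put $X=0$ where $y=0$. Then $X$ is continuous because $|X|=|y|$, and $X(s)$ is determined by $y|_{[0,s]}$.

(iii) The estimates are immediate. The segment traced by $y^\varepsilon$ during $[k\varepsilon,(k+1)\varepsilon]$ is known at time $k\varepsilon$. Continue the lift along it, which can be done in only one way until the segment meets $0$. After leaving $0$, the segment has a constant argument $\phi\in(-\pi,\pi]$, and we take $X^\varepsilon=|y^\varepsilon|\mathrm e^{i\phi/2}$. □

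### 3.2. The parity obstruction

Let $\Omega$ be the space of binary sequences $(\omega_n)_{n\ge1}$, with the completed fair coin-tossing measure $\mathbb P$. Put $s_n=2^{-n}$. Define $Y_\omega:[0,\frac12]\to\mathbb C$ by $Y_\omega(0)=0$ and

$$Y_\omega(s):=\frac s{16}\exp\Big(2\pi i\,\omega_n\frac{s-s_{n+1}}{s_{n+1}}\Big),\qquad s\in[s_{n+1},s_n]. \tag{3.2}$$

Its speed is at most $(1+4\pi)/16<1$. Its restriction to $[0,s_n]$ depends only on $(\omega_m)_{m\ge n}$.

**Lemma 3.3.** *Let $X_\omega:[0,\frac12]\to\mathbb C$ be continuous paths such that, for each $n$, $X_\omega|_{[0,s_n]}$ depends only on $(\omega_m)_{m\ge n}$. Let $E$ be the set of $\omega$ for which $(X_\omega,Y_\omega)$ stays in $\mathcal K_0$.*

*(i) If $\omega\mapsto X_\omega$ is $\mathbb P$-measurable, then $\mathbb P(E)=0$.*

*(ii) In ZF+DC+BP, one has $E\ne\Omega$, with no measurability assumption.*

*Proof.* Let $E_n$ be the set of $\omega$ for which the constraint holds on $[0,s_n]$. Then $E=E_1\subset E_n$. Put $\sigma_n:=\operatorname{sign}\operatorname{Re}X_\omega(s_n)$.

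For $\omega\in E_n$ and $s\in[s_{n+1},s_n]$, the number

$$Z(s):=X_\omega(s)\exp\Big(-\pi i\,\omega_n\frac{s-s_{n+1}}{s_{n+1}}\Big)$$

satisfies $\big|Z^2-|Y_\omega|^2\big|\le\frac12|Y_\omega|^2$. Hence $\operatorname{Re}(Z^2)>0$, so $\operatorname{Re}Z$ does not vanish on this interval. Comparing the endpoints gives

$$\sigma_n=(-1)^{\omega_n}\sigma_{n+1}\in\{-1,1\}\qquad\text{on }E_n. \tag{3.3}$$

(i) Put $F_n:=(-1)^{\omega_1+\dots+\omega_{n-1}}\sigma_n1_{E_n}$. By (3.3), $F_1F_n=1_E$. The factor $\sigma_n1_{E_n}$ depends only on $(\omega_m)_{m\ge n}$. Thus $F_n$ changes sign with $\omega_{n-1}$, and it is orthogonal to every function of $\omega_1,\dots,\omega_{n-2}$. Since $|F_n|\le1$, it follows that $F_n\to0$ weakly in $L^2(\mathbb P)$. Therefore $\mathbb P(E)=\lim_n\mathbb E[F_1F_n]=0$.

(ii) Suppose that $E=\Omega$. Then $\sigma_1=F_n$ for every $n$, so $\sigma_1$ changes sign whenever a single digit is changed. By BP, $\sigma_1$ is constant on a comeagre subset of some cylinder. Changing one digit not fixed by this cylinder is a homeomorphism of the cylinder. It maps that comeagre subset onto a disjoint comeagre subset, contradicting Baire's theorem. □

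*Proof of Theorem 3.1.* (i) Let $\xi_0=(x_0,y_0)\in\mathcal K_0$, and let $X$ be the causal lift of Lemma 3.2(ii). Put $k=x_0/X(0)$ if $y_0\ne0$. If $y_0=0$, then $x_0=0$, and we put $k=1$. In both cases $|k^2-1|\le\frac12$. The path $x=kX$ starts at $x_0$, has speed less than $2$ and satisfies the constraint. Its derivative defines an admissible strategy. Proposition 2.1 gives the assertion on $w_{\Gamma_{\rm B}}$.

(ii) Define the disturbance

$$\beta_\omega(s):=\begin{cases}-y_0,&0\le s<1,\\ \dot Y_\omega(s-1),&1\le s\le\frac32,\\0,&s>\frac32.\end{cases} \tag{3.4}$$

The map $\omega\mapsto\beta_\omega$ is continuous into $\mathbb B$. Let $\mu$ be the image of $\mathbb P$. Given $a\in\Gamma_{\rm U}$, let $X_\omega(s)=x(1+s)$, where $x$ is the response to $\beta_\omega$. These paths satisfy the hypotheses of Lemma 3.3(i), which gives the conclusion.

(iii) From the origin, play $x=X^\varepsilon$ as in Lemma 3.2(iii). The state remains within $2\varepsilon$ of $\mathcal K_0$, so ZF+DC proves $w_\Gamma(0,0)=0$. Under BP, Lemma 3.3(ii), applied to the responses to (3.4), shows that no strategy is admissible. The last assertion follows from (F3). □

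**Remark 3.4.** The negative assertions use only the continuity of $x$, so they persist however fast the first player is. By Fubini's theorem, (ii) also covers jointly measurable families of strategies indexed by an independent random seed. It does not cover responses given only as causal probability kernels, which are the analogue of weak solutions of stochastic equations.

Fix a smooth function $\psi\ge0$ on $\mathbb C^2$, bounded together with its gradient, whose zero set is $\mathcal K_0$.

**Corollary 3.5.** *Consider the dynamics (3.1) with no state constraint and with the cost $\int_0^2\psi(x,y)\,\mathrm ds$. From every point of $\mathcal O$, an optimal strategy exists in $\Gamma$, and no optimal strategy is universally measurable.*

*Proof.* The cost is non-negative. A strategy has worst-case cost $0$ exactly when it is admissible for $\mathcal K_0$. Apply Theorem 3.1. □

## 4. Complexity of the measurable value function

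### 4.1. Main result

Theorem 3.1 leaves open the possibility of describing $\vartheta_{\mathcal G}$ by a different auxiliary problem. The next result excludes it.

**Theorem 4.1.** *There is a linear game with $T=1$, zero costs, $M$ nilpotent, $\mathcal B$ a segment and $\mathcal K$ compact and semialgebraic, together with a Cantor set $\mathcal P$ of initial states, such that:*

*(i) $\mathcal P\subset\mathcal V_\Gamma$;*

*(ii) for every regular class $\mathcal G$, the set $\mathcal V_{\mathcal G}\cap\mathcal P$ is not analytic;*

*(iii) $\mathcal V_{\Gamma_{\rm B}}$ is $\boldsymbol\Sigma^1_2$-complete.*

By Proposition A.1, $\mathcal V_{\Gamma_{\rm B}}$ is $\boldsymbol\Sigma^1_2$ in every game satisfying (A). Assertion (iii) is therefore optimal.

**Corollary 4.2.** *Consider the game of Theorem 4.1 and a regular class $\mathcal G$.*

*(i) There is no Borel function $W:\mathbb R^d\times Z\to\mathbb R$, with $Z$ a Polish space, such that*

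$$\vartheta_{\mathcal G}(\xi_0)\le0\iff W(\xi_0,z)\le0\text{ for some }z\in Z.$$

*(ii) The function $\vartheta_{\mathcal G}$ is not Borel. In particular, no sequence of Borel approximations converges to it pointwise.*

*(iii) If ZF is consistent, the universal measurability of $\vartheta_{\Gamma_{\rm B}}$ is independent of ZFC.*

*Proof.* If (i) or (ii) failed, $\mathcal V_{\mathcal G}$ would be analytic. For (iii), note that Borel preimages of universally measurable sets are universally measurable. By completeness, $\mathcal V_{\Gamma_{\rm B}}$ is universally measurable if and only if all $\boldsymbol\Sigma^1_2$ sets are. Apply (F4). □

To prove the theorem, we introduce a family of discrete games, realize each of them by a linear differential game, and then choose a suitable member of the family.

### 4.2. Discrete games with no first move

Let $V$ and $\Sigma$ be non-empty finite sets, and let $D=\{0,\dots,5\}$. Steps are indexed by $\mathbb N^*=\{1,2,\dots\}$, and step $n+1$ is played *before* step $n$. At step $n$ the second player announces $\omega_n\in\Sigma$, and the first player then chooses $v_n\in V$. Write

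$$\omega[n]:=(\omega_n,\omega_{n+1},\omega_{2n},\omega_{2n+1}).$$

A *rule* is a map $\Phi$ from $V\times D\times\Sigma^4$ to the non-empty subsets of $V$. Given a parameter $p\in D^{\mathbb N^*}$, a *solution for $p$* is a sequence of maps $v_n:\Sigma^{\mathbb N^*}\to V$ such that $v_n(\omega)$ depends only on $(\omega_m)_{m\ge n}$ and

$$v_n(\omega)\in\Phi\big(v_{n+1}(\omega),p_n,\omega[n]\big)\qquad\text{for all }n\text{ and }\omega. \tag{4.1}$$

A solution is Borel, or universally measurable, if all the maps $v_n$ are.

**Lemma 4.3.** *For every rule, every $p$ has a solution.*

*Proof.* Fix $N$. Take $v_n$ constant for $n\ge N$, and define $v_{N-1},\dots,v_1$ successively by a fixed selection of $\Phi$. These maps have the required dependence on $\omega$ and satisfy (4.1) for $n<N$. All these conditions are closed in the compact space $V^{\mathbb N^*\times\Sigma^{\mathbb N^*}}$. Any cluster point as $N\to\infty$ is a solution. □

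### 4.3. Realization by a linear differential game

**Proposition 4.4.** *For every rule there is a linear game with $T=1$, zero costs, $M$ nilpotent, $\mathcal B$ a segment and $\mathcal K$ compact and semialgebraic, and a continuous injection $p\mapsto\xi_p$, with the following property. The state $\xi_p$ belongs to $\mathcal V_\Gamma$, $\mathcal V_{\Gamma_{\rm B}}$ or $\mathcal V_{\Gamma_{\rm U}}$ if and only if $p$ has, respectively, a solution, a Borel solution or a universally measurable solution.*

*Proof.* Put $\lambda=\mathrm e^{-2\pi}$ and $t_n=\mathrm e^{-\pi(n-1)}$. Step $n$ will occupy the interval $J_n=[t_{n+1},t_n]$, on which we write

$$t=t_{n+1}\mathrm e^\theta,\qquad\theta\in[0,\pi].$$

With this notation, $t^{2+2i}=t^2\mathrm e^{2i\theta}$.

*Step 1: the dynamics.* A *move* is a tuple $\kappa=(v,v',d,\sigma^0,\sigma^1,\sigma^2,\sigma^3)$ with $v'\in\Phi(v,d,\sigma^0,\dots,\sigma^3)$. Let $E$ be the finite set of moves. In $\mathbb R^{V\sqcup E}$, with canonical basis $(\delta_j)$, define the arcs

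$$\gamma_\kappa(\theta):=\frac{1+\cos\theta}2\,\delta_{v(\kappa)}+\frac{1-\cos\theta}2\,\delta_{v'(\kappa)}+\sin\theta\,\delta_\kappa,\qquad\theta\in[0,\pi].$$

The state is $\xi=(\tau,P,y,c_0,c_1,x,m_1,m_2,m_3)$, where $\tau,P,y\in\mathbb R$, $c_0,c_1\in\mathbb C$ and $x,m_1,m_2,m_3\in\mathbb R^{V\sqcup E}$. It obeys

$$\begin{gathered}\dot\tau=1,\qquad\dot P=0,\qquad\dot y=\beta,\qquad\dot c_0=c_1,\qquad\dot c_1=\alpha_1,\\ \dot x=\alpha_2,\qquad\dot m_1=x,\qquad\dot m_2=m_1,\qquad\dot m_3=m_2,\end{gathered} \tag{4.2}$$

with $|\beta|\le1$, $|\alpha_1|\le7$ and $|\alpha_2|\le4$. Including the constant drift of $\tau$ in $\mathcal A$, this is a linear game with nilpotent matrix.

Let $\xi_p$ be the state with $P=\sum_np_n\lambda^n$ and all other coordinates zero. Since $5\lambda/(1-\lambda)<1$,

$$\sum_{n\ge1}k_n\lambda^n=0,\quad k_n\in\mathbb Z,\quad|k_n|\le5\qquad\Longrightarrow\qquad k_n=0\text{ for all }n. \tag{4.3}$$

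In particular, the continuous map $p\mapsto\xi_p$ is injective. Let $L$ bound the speed, on $[0,1]$, of all trajectories issued from the states $\xi_p$.

*Step 2: the constraints.* Put $C_j=\int_0^\pi\mathrm e^{j\theta}\sin\theta\,\mathrm d\theta$, and introduce the linear forms

$$A_\kappa:=\frac{(m_1)_\kappa}{C_2},\qquad B_\kappa:=\frac{(m_1-2m_2+2m_3)_\kappa}{C_4}.$$

For $\sigma\in\Sigma$ and $0\le j\le3$, let $A^j_\sigma$ and $B^j_\sigma$ be the sums of $A_\kappa$ and $B_\kappa$ over the moves with $\sigma^j(\kappa)=\sigma$. Let $\mathcal C$ be the set of states such that

$$\begin{gathered}c_0=1,\qquad\sum_\kappa d(\kappa)A_\kappa=P,\\ A^0_\sigma-\lambda A^1_\sigma\in\{0,\lambda\},\qquad A^0_\sigma-B^2_\sigma-\lambda B^3_\sigma\in\{0,\lambda\}\qquad(\sigma\in\Sigma).\end{gathered} \tag{4.4}$$

This is a non-empty finite union of affine subspaces.

Cover $[-1,1]$ by compact intervals $I_\sigma$, $\sigma\in\Sigma$, such that each $I_\sigma$ contains a point $\eta_\sigma\in[-\frac12,\frac12]$ belonging to none of the others. Define $\mathcal K$ by three conditions:

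- **(K1)** $\tau c_1=(2+2i)c_0$.
- **(K2)** For some $\kappa\in E$ and $\theta\in[0,\pi]$,
$$c_0=\tau^2\mathrm e^{2i\theta},\qquad x=\tau\gamma_\kappa(\theta),\qquad\operatorname{dist}\big(y,\tau I_{\sigma^0(\kappa)}\big)\le4\tau\,|\mathrm e^{i\theta}-1|.$$
- **(K3)** $0\le\tau\le1$, $|\xi|\le L+1$ and $\operatorname{dist}(\xi,\mathcal C)\le L(1-\tau)$.

The pair $(\cos\theta,\sin\theta)$ ranges over a compact half circle. Hence $\mathcal K$ is compact, and it is semialgebraic by the Tarski-Seidenberg theorem. A trajectory issued from $\xi_p$ satisfies (K3) throughout $[0,1]$ if and only if $\xi(1)\in\mathcal C$.

*Step 3: the terminal condition.* Consider a trajectory issued from $\xi_p$ such that, for some moves $\kappa_n$,

$$c_0(t)=t^{2+2i},\qquad x(t)=t\gamma_{\kappa_n}(\theta)\quad\text{on }J_n. \tag{4.5}$$

At time $1$, one has $m_1=\int_0^1x\,\mathrm dt$ and $m_1-2m_2+2m_3=\int_0^1t^2x\,\mathrm dt$. Since $t_{n+1}^2=\lambda^n$, integration over each $J_n$ gives

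$$A_\kappa=\sum_{n:\,\kappa_n=\kappa}\lambda^n,\qquad B_\kappa=\sum_{n:\,\kappa_n=\kappa}\lambda^{2n}.$$

Set $\omega_n=\sigma^0(\kappa_n)$. By (4.3), we may compare coefficients of powers of $\lambda$ in (4.4). The equation involving $P$ says that $d(\kappa_n)=p_n$. The next condition says that $\sigma^1(\kappa_n)=\omega_{n+1}$. The last says that $\sigma^2(\kappa_n)=\omega_{2n}$ and $\sigma^3(\kappa_n)=\omega_{2n+1}$. In both, the set $\{0,\lambda\}$ absorbs the unmatched term coming from $\omega_1$. Therefore

$$\xi(1)\in\mathcal C\iff d(\kappa_n)=p_n\ \text{ and }\ (\sigma^0,\dots,\sigma^3)(\kappa_n)=\omega[n]\quad\text{for all }n. \tag{4.6}$$

*Step 4: trajectories in $\mathcal K$.* Suppose that a trajectory issued from $\xi_p$ stays in $\mathcal K$. By (K1), $t\dot c_0=(2+2i)c_0$, and by (K3), $c_0(1)=1$. Thus $c_0(t)=t^{2+2i}$.

In the interior of $J_n$, the angle in (K2) must then be $\theta=\log(t/t_{n+1})\in(0,\pi)$. Exactly one coordinate of $x(t)$ with index in $E$ is non-zero. By continuity, its index is a constant $\kappa_n$, so (4.5) holds. Continuity of $x$ at $t_{n+1}$, and the limit $t\downarrow t_{n+1}$ in (K2), give

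$$v(\kappa_n)=v'(\kappa_{n+1}),\qquad y(t_{n+1})\in t_{n+1}I_{\sigma^0(\kappa_n)}. \tag{4.7}$$

The right-hand side of (4.6) holds as well.

*Step 5: from strategies to solutions.* Given $\omega$, define a continuous path $y_\omega$ as follows. It vanishes at $0$ and equals $t_{n+1}\eta_{\omega_n}$ on $[t_{n+1},2t_{n+1}]$. It is affine between these intervals and constant on $J_1$. Its slopes are bounded by

$$\frac{\mathrm e^\pi+1}{2(\mathrm e^\pi-2)}<1.$$

The map $\omega\mapsto\dot y_\omega$ is continuous into $\mathbb B$. The restriction of $y_\omega$ to $[0,2t_{n+1}]$ depends only on $(\omega_m)_{m\ge n}$.

Let $a$ be admissible from $\xi_p$, and let $\kappa_n(\omega)$ be the moves of its response to $\dot y_\omega$. By (4.7), $\sigma^0(\kappa_n)=\omega_n$. The move $\kappa_n$ can be read from $x(2t_{n+1})$, so it depends only on $(\omega_m)_{m\ge n}$. By (4.6) and (4.7), the maps $v_n:=v'(\kappa_n)$ form a solution. This solution is Borel, or universally measurable, when $a$ is.

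*Step 6: from solutions to strategies.* Let $(v_n)$ be a solution, and order $\Sigma$. Given $\beta$, we have $|y(t)|\le t$. Let $\omega_n$ be the first $\sigma$ with $y(t_{n+1})\in t_{n+1}I_\sigma$, and put

$$\kappa_n:=\big(v_{n+1}(\omega),v_n(\omega),p_n,\omega[n]\big).$$

This move is determined by $\beta|_{[0,t_{n+1}]}$. Define $c_0$ and $x$ by (4.5). The pieces of $x$ join continuously, and $c_0$, $\dot c_0$ and $x$ tend to $0$ as $t\downarrow0$. Moreover,

$$|\ddot c_0|=\sqrt{40}<7,\qquad|\dot x|=|\gamma_{\kappa_n}+\gamma_{\kappa_n}'|\le4.$$

Thus $(\alpha_1,\alpha_2)=(\ddot c_0,\dot x)$ defines a non-anticipative strategy.

Condition (K1) holds, and (K3) follows from (4.6). On $J_n$, the derivative of $y/t$ with respect to $\theta$ is $\beta-y/t$, which has modulus at most $2$. Hence

$$\operatorname{dist}(y/t,I_{\omega_n})\le2\theta\le\pi|\mathrm e^{i\theta}-1|,$$

which gives (K2). The strategy is admissible.

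Finally, $\beta\mapsto\omega$ is Borel, and the control depends continuously in $L^1$ on the sequence $(\kappa_n)$. The strategy is therefore Borel, or universally measurable, when the solution is. □

### 4.4. Choice of the rule

Number the finite binary words by

$$\nu(\emptyset)=1,\qquad\nu(u1)=2\nu(u),\qquad\nu(u0)=2\nu(u)+1,$$

and identify each word with its number. The words of length $j$ form *level $j$* and have numbers $2^j,\dots,2^{j+1}-1$. The first of them to be played is $0^j$, with number $2^{j+1}-1$.

Take $V=\mathbb Z/4\mathbb Z$ and $\Sigma=\{0,1\}^2$, and write $\omega_n=(q_n,r_n)$. For $n=\nu(u)$ we also write $q(u)$, $r(u)$ and $p(u)$. The tuple $\omega[n]$ contains the letters at $u$, at its children $u0$ and $u1$, and at the preceding step.

Each step has one of four types, according to the set $\Phi$ allowed from the state $v$:

| Type | free | hold | turn | change |
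|---|---|---|---|---|
| $\Phi$ | $V$ | $\{v\}$ | $\{v+1\}$ | $V\setminus\{v\}$ |

**Digits $0$ and $1$.** The step $u$ is free if $q(u0)+q(u1)>q(u)$. Otherwise, it is a turn if $p(u)=q(u)=r(u)=1$, and a hold in the remaining cases.

**Digits $2$ to $5$.** Write $p(u)=2+k(u)+2o(u)$ with $k(u),o(u)\in\{0,1\}$. The step $n=\nu(u)$ is free if one of the following occurs:

- (a) $q(u)=1$, and either $k(u)=0$ or $q(u\,r(u))=0$;
- (b) $o(u)=0$ and $r_n\ne r_{n+1}$;
- (c) $o(u)=r(u)=1$ and $q(u0)q(u1)=0$.

Otherwise, it is a change if $o(u)=r(u)=1$, and a hold in the remaining cases.

This defines a single rule. For a given $p$, let $G_n$ be the Borel set of $\omega$ for which no step $m\ge n$ is free. Then $G_n\subset G_{n+1}$, and membership in $G_n$ depends only on $(\omega_m)_{m\ge n}$.

**Lemma 4.5.** *Suppose that there are Borel maps $v_n:G_n\to V$, depending only on $(\omega_m)_{m\ge n}$, that satisfy (4.1) for $\omega\in G_n$. Then $p$ has a Borel solution.*

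*Proof.* For $\omega\notin G_n$, let $m\ge n$ be the least index of a free step. Put $v_m=0$, and define $v_{m-1},\dots,v_n$ by a fixed selection of $\Phi$. These definitions are consistent as $n$ varies. They are Borel, have the required dependence on $\omega$, and satisfy (4.1) outside $G_n$. □

For a tree $\mathcal T$ on $\mathbb N$, call a word *marked* if it has the form $0^{k_1}1\cdots0^{k_l}1$ with $l\ge1$ and $(k_1,\dots,k_l)\in\mathcal T$. Let $p^{\mathcal T}$ equal $1$ on marked words and $0$ elsewhere. The map $\mathcal T\mapsto p^{\mathcal T}$ is continuous. The tree has an infinite branch if and only if some infinite binary sequence has infinitely many marked prefixes.

**Lemma 4.6.** *If $\mathcal T$ is well-founded, then $p^{\mathcal T}$ has a Borel solution. Otherwise, it has no universally measurable solution.*

*Proof.* Let $\mathcal T$ be well-founded, let $\omega\in G_n$, and choose $j$ with $2^j\ge n$. At all levels $\ge j$ we have $q(u0)+q(u1)\le q(u)$. The words of these levels with $q(u)=1$ therefore lie on at most $2^j$ branches of the binary tree. Each branch contains finitely many marked words, so only finitely many steps $m\ge n$ are turns. Let $v_n(\omega)$ be their number modulo $4$. Lemma 4.5 applies.

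Now suppose that a binary sequence has infinitely many marked prefixes, with numbers $n_1<n_2<\cdots$. Let $q$ be the indicator of the set of all its prefixes. For $\rho\in\Omega$, put $r_{n_l}=\rho_l$, and $r=0$ elsewhere. No step of this play is free, so every solution satisfies

$$v_1=v_{n_l+1}+\rho_1+\dots+\rho_l\pmod4.$$

Here $v_{n_l+1}$ does not depend on $\rho_1,\dots,\rho_l$. Hence $F(\rho):=(-1)^{v_1}$ changes sign whenever one digit of $\rho$ is changed. If the solution were universally measurable, $F$ would be $\mathbb P$-measurable and orthogonal to every function of finitely many digits. This would force $F=0$ almost everywhere, whereas $|F|=1$. □

For a closed subset $C$ of $[\mathbb N]^{\mathbb N}$, define $p^C=2+k+2o$ as follows. Put $k(u)=1$ exactly when $u$ is a prefix of an element of $C$, and $o(u)=1$ exactly when $u=0^j$ for some $j\ge0$. The map $C\mapsto p^C$ is Borel.

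**Lemma 4.7.** *The parameter $p^C$ has a Borel solution if and only if $C$ has a Borel colouring with values in $V$.*

*Proof.* Let $(v_n)$ be a Borel solution. For $\zeta=\zeta_0\zeta_1\cdots\in C$, define a play $\omega(\zeta)$ by setting, for $u$ of length $j$,

$$r(u)=\zeta_j,\qquad q(u)=1\iff u\,\zeta_j\zeta_{j+1}\cdots\in C.$$

This play is a Borel function of $\zeta$. Its letters at levels $\ge j$ depend only on $(\zeta_i)_{i\ge j}$. Cases (a) and (b) never occur in it. Put

$$\chi(\zeta):=v_{\nu(0^j)}(\omega(\zeta)),\qquad j=\min\zeta.$$

Suppose that $S\zeta\in C$, and let $l=\min S\zeta>j$. The plays $\omega(\zeta)$ and $\omega(S\zeta)$ agree at all levels $>j$, so $\chi(S\zeta)=v_{\nu(0^l)}(\omega(\zeta))$. In $\omega(\zeta)$, every step strictly between $0^l$ and $0^j$ has $o=0$ or $r=0$, and is thus a hold. At the step $0^j$ we have $o=r=1$. We also have $q(0^j1)=q(0^j0)=1$, because $\zeta,S\zeta\in C$. This step is a change, so $\chi(\zeta)\ne\chi(S\zeta)$. Thus $\chi$ is a Borel colouring.

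Conversely, let $\chi:C\to V$ be a Borel colouring. Extend it to finite subsets of $\mathbb N$ by taking the cardinality modulo $4$. For $n$ at level $j$ and $\omega\in G_n$, put

$$\zeta_i:=r(0^i)\quad(i\ge j),\qquad\zeta^{(n)}:=0^j\zeta_j\zeta_{j+1}\cdots.$$

This is a Borel function of $(\omega_m)_{m\ge n}$.

We claim that $\zeta^{(n)}$ is finite or belongs to $C$. Suppose that it is infinite, and let $i=\min\zeta^{(n)}$. Since (c) fails at $0^i$, we have $q(0^i1)=1$. Since (b) fails, $r$ is identically $\zeta_l$ on each level $l>j$. Since (a) fails, induction gives $q(u)=k(u)=1$ for every prefix $u$ of $\zeta^{(n)}$ of length greater than $i$. As $C$ is closed in $[\mathbb N]^{\mathbb N}$, the claim follows.

Define $v_n:=\chi(\zeta^{(n)})$ on $G_n$. At a hold, $\zeta^{(n+1)}=\zeta^{(n)}$. At a change, $\zeta^{(n+1)}=S\zeta^{(n)}$, and these two sets are both finite or both in $C$, so their colours differ. Thus (4.1) holds on $G_n$, and Lemma 4.5 applies. □

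*Proof of Theorem 4.1.* Apply Proposition 4.4 to the rule above, and let $\mathcal P=\{\xi_p:p\in D^{\mathbb N^*}\}$. Assertion (i) follows from Lemma 4.3.

Let $\mathcal G$ be regular. By Lemma 4.6, the preimage of $\mathcal V_{\mathcal G}\cap\mathcal P$ under the continuous map $\mathcal T\mapsto\xi_{p^{\mathcal T}}$ is the set of well-founded trees. Together with (F1), this proves (ii).

By (F2), a closed set has a Borel colouring with four colours if and only if it has one with finitely many. Lemma 4.7 then shows that the Borel map $C\mapsto\xi_{p^C}$ reduces the complete set in (F2) to $\mathcal V_{\Gamma_{\rm B}}$. Proposition A.1 finishes the proof of (iii). □

## 5. Infinite horizon games with state constraints

In a finite horizon linear game, an arbitrarily small enlargement of $\mathcal K$ restores Borel admissible strategies. We now show that in a smooth infinite horizon game even an arbitrarily large enlargement may fail to do so. Controls on $[0,\infty)$ carry the $L^1_{\rm loc}$ topology.

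Choose smooth functions $\chi_1,\chi_2,\chi_3\ge0$. The first is supported in $[0,1]$ and has integral $1$. The second is positive exactly on $(1,3)$. The third vanishes on $[0,3]$ and equals $1$ on $[4,\infty)$. With $\psi$ as in Corollary 3.5, consider on $\mathbb C^2\times\mathbb R$ the system

$$\dot x=\alpha,\qquad\dot y=\beta,\qquad\dot e=\chi_1(t)\alpha_0+\chi_2(t)\psi(x,y)\beta_0+\chi_3(t)\tanh e. \tag{5.1}$$

The first player chooses $|\alpha|\le4$ and $\alpha_0\in[-1,1]$. The second chooses $|\beta|\le1$ and $\beta_0\in[-1,1]$. The dynamics are smooth, bounded, Lipschitz and affine in the controls.

**Theorem 5.1.** *Suppose that $|x(0)|,|y(0)|,|e(0)|\le1$.*

*(i) Some non-anticipative strategy ensures, for every disturbance, that $|e(t)|\le1$ for all $t$ and $e(t)=0$ for $t\ge1$.*

*(ii) For every universally measurable strategy, some disturbance makes $|e(t)|\to\infty$.*

*Proof.* (i) Let $X$ be the causal lift of $y$ from Lemma 3.2(ii). Play $\alpha_0=-e(0)$. Take $x(t)=(1-t)x(0)+tX(t)$ on $[0,1]$, and $x=X$ afterwards. On $[0,1]$, the speed of $x$ is at most $|x(0)|+|X|+1\le4$. The output $e$ moves monotonically to $e(1)=0$. It then stays at $0$, because $\psi(X,y)=0$.

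(ii) If $e(3)\ne0$, then $|e(t)|\to\infty$. Suppose that a universally measurable strategy gives $e(3)=0$ for every disturbance. Use $\beta=\beta_\omega$ from (3.4), with either $\beta_0=0$ or $\beta_0=1_{[1,3/2]}$. All these disturbances agree on $[0,1]$, so they produce the same value $e(1)$.

The first choice of $\beta_0$ gives $e(1)=e(3)=0$. The second then gives

$$\int_1^{3/2}\chi_2(t)\,\psi(x(t),y(t))\,\mathrm dt=0\qquad\text{for every }\omega.$$

Hence $(x,y)$ stays in $\mathcal K_0$ during $[1,\frac32]$ for every $\omega$. This contradicts Lemma 3.3(i). □

**Remark 5.2.** For every constraint set $\{|e|\le R\}$ with $R\ge1$, these initial states belong to $\mathcal V_\Gamma\setminus\mathcal V_{\Gamma_{\rm U}}$. With no state constraint and with the long-run average of $\tanh^2e$ as cost, their value is $0$ over $\Gamma$ and $1$ over every regular class.

## 6. The lion and man game

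In the bounded-time game of [4], a lion and a man move along $1$-Lipschitz paths in a metric space during $[0,T]$. A strategy for the lion is a causal map from the man's paths to his own. It is *winning* if the two paths always meet.

Lemma 3 of [4] states that, in a compact space, the lion has a winning strategy provided that for each $n$ he has a strategy bringing him within distance $1/n$ of the man. The question following that lemma is whether Zorn's lemma, or a similar principle, is really needed.

Consider the compact space

$$\mathcal X:=\big\{(h,y,u)\in[0,1]\times\mathbb C\times\mathbb C:\ |y|\le2,\ u^2=h^2y|y|\big\},$$

with the distance induced by the norm $\max(|h|,|y|,|u|/3)$. Let $T=2$. The lion starts at $(1,0,0)$ and the man at $(0,0,0)$. Spaces of paths carry the uniform distance.

**Theorem 6.1.** *In this game:*

*(i) ZF+DC proves that, for each $n\ge1$, the lion can be within distance $1/n$ of the man at time $2$;*

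*(ii) ZFC proves that the lion has a winning strategy, and that no winning strategy is universally measurable;*

*(iii) ZF+DC+BP proves that the lion has no winning strategy.*

*Consequently, if ZF is consistent, Lemma 3 of [4] is not provable in ZF+DC.*

*Proof.* A continuous path in $\mathcal X$ is $1$-Lipschitz as soon as its coordinates $h$ and $y$ are. Indeed, where $u\ne0$, the path $u/h$ is a lift of $y$, so $|\dot u|\le|y|+h\le3$.

Let $m=(h_m,y_m,u_m)$ be the man's path, and put $\varepsilon=1/n$. Apply Lemma 3.2(iii) to $y_m$. During $[0,1]$, the lion plays

$$\big(1-t,\ y_m^\varepsilon(t),\ (1-t)X^\varepsilon(t)\big)$$

and arrives at $(0,y_m(1-\varepsilon),0)$. During $[1,2]$, he plays

$$h(t)=\min\{t-1,h_m(t-\varepsilon)\},\qquad y(t)=y_m(t-\varepsilon),\qquad u(t)=\frac{h(t)}{h_m(t-\varepsilon)}\,u_m(t-\varepsilon),$$

with $u=0$ when the denominator vanishes. This path lies in $\mathcal X$ and depends causally on $m$. It is continuous, since $|u(t)|\le|u_m(t-\varepsilon)|$, and hence $1$-Lipschitz. At time $2$ it equals $m(2-\varepsilon)$, which proves (i). The same construction with $\varepsilon=0$ and the lift of Lemma 3.2(ii) gives a winning strategy in ZFC.

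Now take any winning strategy. Let $(h,y,u)$ be its response to the path

$$m_\omega(t)=\big(0,Y_\omega(\min\{t,\tfrac12\}),0\big).$$

During $[0,\frac12]$ we have $h\ge\frac12$, so no capture occurs. We claim that $y=Y_\omega$ on this interval. If $y(s)\ne Y_\omega(s)$, let the man follow $m_\omega$ until time $s$. Let him then run at unit speed, within $\{h=0\}$, in the direction of $Y_\omega(s)-y(s)$. He remains in $\mathcal X$ until time $2$. By causality, the lion's path up to time $s$ is unchanged. Afterwards, the man's lead in that direction cannot decrease. He is never caught, which is a contradiction.

Thus $X_\omega:=u/h$ is a lift of $Y_\omega$ on $[0,\frac12]$ for every $\omega$, and it has the dependence required in Lemma 3.3. The two parts of that lemma complete the proofs of (ii) and (iii). The last assertion follows from (F3). □

## Appendix A. Upper bound for Borel victory domains

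**Proposition A.1.** *For every finite horizon game satisfying (A), with $\mathcal K$ closed, the set $\mathcal V_{\Gamma_{\rm B}}$ is $\boldsymbol\Sigma^1_2$.*

*Proof.* We use the standard coding of Borel sets [15, Theorem 35.5]. There are a coanalytic set $\mathcal D\subset\{0,1\}^{\mathbb N}$, an analytic set $Q$ and a coanalytic set $Q'$ in $\{0,1\}^{\mathbb N}\times\mathbb B\times\mathbb N$, with the following property. For $c\in\mathcal D$ the sections $Q_c$ and $Q'_c$ coincide, and these sections are exactly the Borel subsets of $\mathbb B\times\mathbb N$.

Fix a Borel surjection $\iota:\{0,1\}^{\mathbb N}\to\mathbb A$ having a Borel right inverse. Let $R(c,\beta,\zeta)$ be the analytic relation

$$\forall k\quad\big[\zeta_k=1\Rightarrow(c,\beta,k)\in Q\big]\ \text{ and }\ \big[\zeta_k=0\Rightarrow(c,\beta,k)\notin Q'\big].$$

For $c\in\mathcal D$ and $\beta\in\mathbb B$, exactly one $\zeta$ satisfies it. Put $a_c[\beta]=\iota(\zeta)$. The maps $a_c$ are exactly the Borel maps from $\mathbb B$ to $\mathbb A$.

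Such a map is an admissible strategy from $\xi_0$ if and only if, whenever $R(c,\beta,\zeta)$ and $R(c,\beta',\zeta')$ hold:

- the trajectory from $\xi_0$ driven by $(\iota(\zeta),\beta)$ stays in $\mathcal K$;
- for every rational $s\in[0,T]$, if $\beta=\beta'$ a.e. on $[0,s]$, then $\iota(\zeta)=\iota(\zeta')$ a.e. on $[0,s]$.

Both requirements are Borel, because trajectories depend continuously on the initial state and on the controls. An implication with an analytic premise and a Borel conclusion is coanalytic, and universal quantification preserves this class. The pairs $(\xi_0,c)$ with $c\in\mathcal D$ and $a_c$ an admissible strategy therefore form a coanalytic set. Its projection is $\mathcal V_{\Gamma_{\rm B}}$. □

## References

[1] A. Altarovici, O. Bokanowski and H. Zidani, A general Hamilton-Jacobi framework for non-linear state-constrained control problems. *ESAIM: COCV* **19** (2013) 337–357.

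[2] E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy. *J. Comput. System Sci.* **57** (1998) 389–398.

[3] D. Blackwell, Discounted dynamic programming. *Ann. Math. Statist.* **36** (1965) 226–235.

[4] B. Bollobás, I. Leader and M. Walters, Lion and man – can both win? *Israel J. Math.* **189** (2012) 267–286. Numbering as in arXiv:0909.2524.

[5] P. Cardaliaguet, A differential game with two players and one target. *SIAM J. Control Optim.* **34** (1996) 1441–1460.

[6] P. Cardaliaguet and S. Plaskacz, Invariant solutions of differential games and Hamilton-Jacobi-Isaacs equations for time-measurable Hamiltonians. *SIAM J. Control Optim.* **38** (2000) 1501–1520.

[7] P. Cardaliaguet and C. Rainer, Pathwise strategies for stochastic differential games with an erratum to "Stochastic differential games with asymmetric information". arXiv:1212.4634 (2012).

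[8] A.M.G. Cox and B.A. Robinson, SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519 (2022).

[9] R.J. Elliott and N.J. Kalton, The existence of value in differential games. *Mem. Amer. Math. Soc.* **126** (1972).

[10] O. Finkel, On the topological complexity of infinitary rational relations. *RAIRO Theor. Inform. Appl.* **37** (2003) 105–113.

[11] C.S. Hardin and A.D. Taylor, A peculiar connection between the axiom of choice and predicting the future. *Amer. Math. Monthly* **115** (2008) 91–96.

[12] D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin and S. Herbert, An update to the level set theorems in Hamilton-Jacobi reachability analysis. arXiv:2607.17435 (2026).

[13] G. Ibragimov, B. Khoussainov and A. Pauly, Computability aspects of differential games in Euclidian spaces. arXiv:1903.00688 (2019).

[14] T. Jech, *Set theory*, third edition. Springer, Berlin (2003).

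[15] A.S. Kechris, *Classical descriptive set theory*. Springer, New York (1995).

[16] N.N. Krasovskii and A.I. Subbotin, *Game-theoretical control problems*. Springer, New York (1988).

[17] K. Margellos and J. Lygeros, Hamilton-Jacobi formulation for reach-avoid differential games. *IEEE Trans. Automat. Control* **56** (2011) 1849–1861.

[18] S. Shelah, Can you take Solovay's inaccessible away? *Israel J. Math.* **48** (1984) 1–47.

[19] H.M. Soner, Optimal control with state-space constraint I. *SIAM J. Control Optim.* **24** (1986) 552–561.

[20] D.W. Stroock and M. Yor, Some remarkable martingales, in *Séminaire de Probabilités XV*. *Lecture Notes in Math.* **850** (1981) 590–603.

[21] S. Todorčević and Z. Vidnyánszky, A complexity problem for Borel graphs. *Invent. Math.* **226** (2021) 225–249.

[22] B.S. Tsirelson, An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.* **20** (1975) 416–418.
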